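# Extrapolating and Certifying the Error of a Sketched SVD for Every Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A practical way to choose the size of a sketched singular value decomposition (SVD) is to estimate the error of a pilot sketch with $t_0$ rows, and to predict the error with $t_1$ rows by multiplying by $\sqrt{t_0/t_1}$. This rule is motivated by the central limit theorem, although the pilot is often much smaller than the dimension. We prove that, as an upper bound and up to constants, it holds for every input matrix and every sketch with i.i.d. rows. The basic result is that for any random vector, $t$ times the mean squared operator-norm error of the sample covariance matrix is non-increasing in $t$, up to an absolute constant. There is no logarithmic factor and no condition on the dimension or the spectrum. We deduce extrapolation laws for the error quantiles of singular values and singular subspaces. For squared-length sampling, we give a zero-pass error certificate that is valid at every sketch size and is instance-optimal up to a constant factor. Lastly, we show that the Poisson bootstrap underestimates the mean squared error of the top squared singular value, bias included, by at most an absolute factor on average.

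## 1 Introduction

Sketching makes the SVD of a very large matrix affordable, but it leaves the user with an error of unknown size. Worst-case bounds are of limited help in choosing the sketch size, since they must cover inputs much harder than the one at hand.

Lopes, Erichson and Mahoney (2020) proposed a data-driven alternative. They bootstrap a pilot sketch to obtain an error estimate $\hat q(t_0)$, and predict the error at a larger size by
$$\hat q^{\,\rm ext}(t_1)=\sqrt{t_0/t_1}\;\hat q(t_0).\tag{1.1}$$
Their theorem shows that the bootstrap is consistent when the number $d$ of columns is fixed, the limiting singular values are distinct, and the sketch size diverges. The rule (1.1) is supported by a central limit heuristic and by experiments. In those experiments $t_0=500$, while $d$ ranges from $3000$ to more than $10^5$.

For general averages of random matrices, the rule is false. The error can stay constant over a long range of sample sizes before it starts to decay (Section 5). The main aim of this paper is to show that this cannot happen for sketches, and to use this fact to determine how many rows are needed to certify a sketched SVD of a given matrix.

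### 1.1 Preliminaries on SVD and Sketching

**Exact SVD.** Let $A\in\mathbb R^{n\times d}$ be non-zero, with singular triples $(u_j,\sigma_j,v_j)$. Put $G=A^\top A$ and $\lambda_j=\sigma_j^2$, and let $P_j$ be the orthogonal projection onto the span of $v_1,\dots,v_j$. We fix a target rank $1\le k<d$ and write $\gamma=\lambda_k-\lambda_{k+1}$, which may be zero.

**Sketched SVD.** The sketch $\tilde A=SA$ has rows $X_1/\sqrt t,\dots,X_t/\sqrt t$, where the $X_i$ are i.i.d. copies of a vector $X$ with $\mathbb E XX^\top=G$. We write
$$\tilde G_t=\tilde A^\top\tilde A=\frac1t\sum_{i\le t}X_iX_i^\top,\qquad E_t=\tilde G_t-G.$$
The objects $\tilde\lambda_j,\tilde v_j,\tilde P_j$ are computed from $\tilde G_t$, with ties broken by a fixed rule, and $\tilde u_j=A\tilde v_j/\|A\tilde v_j\|$.

The only standing assumption is $\mathbb E\|X\|^4<\infty$, and no constant depends on the value of this moment. It holds for Gaussian projections and for all row-sampling schemes. In *squared-length sampling*, the row $a_l$ is drawn with probability $\|a_l\|^2/\|A\|_F^2$, and $X=\|A\|_F\,a_l/\|a_l\|$.

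The influence of a single row of the sketch is measured by
$$\omega(t)=\frac1t\Big(\mathbb E\max_{i\le t}\|X_i\|^4\Big)^{1/2}.$$
For squared-length sampling, $\omega(t)=\|A\|_F^2/t$.

### 1.2 The Extrapolation and Certification Problems

We consider the error variables
$$\epsilon_\Sigma(t)=\max_{j\le k}|\tilde\lambda_j-\lambda_j|,\qquad \epsilon_P(t)=\|A-A\tilde P_k\|_F^2-\|A-AP_k\|_F^2,$$
and denote their $(1-\alpha)$-quantiles by $q_\Sigma(t;\alpha)$ and $q_P(t;\alpha)$.

The second variable is the excess error of the sketched rank-$k$ approximation. It controls the angles between the exact and sketched subspaces. Indeed, if $\theta_j^2=\frac12\|P_j-\tilde P_j\|_F^2$ is the sum of their squared sines, then
$$\|P_k-\tilde P_k\|\le\theta_k,\qquad \gamma\theta_k^2\le\epsilon_P=\operatorname{tr}G(P_k-\tilde P_k)\le\lambda_1\theta_k^2.\tag{1.2}$$
For individual vectors, $\sin^2\angle(\tilde v_j,v_j)\le\theta_{j-1}^2+\theta_j^2$ and $\sigma_j\tan\angle(\tilde u_j,u_j)\le\sigma_1\tan\angle(\tilde v_j,v_j)$.

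**Problem formulation.** We ask two questions.

1. Does the error at size $t_0$ control the error at all larger sizes, in the manner of (1.1)?
2. Can an error bound computed from sketched rows alone be valid for all inputs, and yet be nearly as small as possible on each input?

### 1.3 Main Contributions and Related Work

Theorems 1 and 2 answer the first question, and Theorem 3 answers the second for squared-length sampling. Theorem 4 applies these ideas to the bootstrap. To our knowledge, these are the first results of their kind that hold for all inputs with no factor depending on the dimension.

The rule (1.1) has also been used for matrix multiplication and covariance estimation (Lopes, Wang and Mahoney, 2019; Lopes, Erichson and Mahoney, 2023). Distributional approximations for eigenvectors appear in Koltchinskii and Lounici (2017), Naumov et al. (2019), Jirak and Wahl (2022) and Wang et al. (2024). They are more precise than our bounds where they apply, but they need spectral gaps, distributional conditions, and a sample that is large relative to an effective dimension. The bootstrap can be inconsistent otherwise (El Karoui and Purdom, 2019).

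Without such conditions, the two-sided norm estimates of Tropp (2016) give Theorem 1(b) with an extra factor of $\log^2d$. The sharper comparison theorems of Brailovskaya and van Handel (2024) and Tropp (2025, 2026) also contain logarithms of $d$.

The closest work in method is Tropp (2025), who compares sums of positive semidefinite matrices with Gaussian matrices through higher-order convexity of trace functions. Our Lemma 1 is a rank-one case of a theorem of Heinävaara (2025). Comparison through the test functions $(y-u)_+^2$ is familiar for scalars (Bentkus, 2004), and a different extrapolation in the sampling rate, for high moments, is due to Bourgain and Tzafriri (1991). The main new step here is Lemma 3. It passes from a trace back to the top eigenvalue, which is where a logarithm is normally lost.

**Other related work.** Algorithm 1 combines the optimality-gap bounds of Mak et al. (1999) with the use of extremes over independent blocks (Kuchibhotla et al., 2024) and a small-deviation bound in the spirit of Feige (2006). Our contribution there is mainly its instance optimality. The weighted perturbation bounds in the appendix follow ideas of Reiss and Wahl (2020) and Jirak and Wahl (2022). Error estimation and certification for other low-rank algorithms are studied by Epperly and Tropp (2024), Lazzarino et al. (2026) and Liu and Qu (2026).

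## 2 Method for Error Certification

**Intuition.** Let $K_j(H)$ be the sum of the $j$ largest eigenvalues of a symmetric matrix $H$. It is the maximum of $\operatorname{tr}(PH)$ over rank-$j$ projections $P$. Hence a sketch tends to overestimate $K_j(G)$, while a projection fitted on one sketch and evaluated on another tends to underestimate it. Under squared-length sampling, each tendency holds with probability at least $1/3$, up to the contribution of one row. A few independent sketches therefore trap $K_j(G)$ from both sides.

> **Algorithm 1** (Certification of sketching error).
>
> **Input:** Independent squared-length sketches with $t$ rows each and Gram matrices $\tilde G^{(0)},\dots,\tilde G^{(B)}$, where $B=\lceil\log((2k+2)/\alpha)/\log(3/2)\rceil$.
>
> 1. Compute $\tilde\lambda_j$ and $\tilde P_j$ from sketch $0$. Let $\omega=\omega(t)$ be the squared norm of any sketched row.
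> 2. With $b$ ranging over $1,\dots,B$, and with $\overline K_0=\underline K_0=0$, compute
> $$\overline K_j=\max_bK_j(\tilde G^{(b)})+\omega\quad(j\le k+1),\qquad \underline K_j=\min_b\operatorname{tr}(\tilde P_j\tilde G^{(b)})-\omega\quad(j\le k),$$
> $$R=\max_b\big\{K_k(\tilde G^{(b)})-\operatorname{tr}(\tilde P_k\tilde G^{(b)})\big\},\qquad \hat\gamma=2\underline K_k-\overline K_{k-1}-\overline K_{k+1}.$$
>
> **Return:** The following bounds on the errors of sketch $0$:
> $$\hat q_\Sigma=\max_{j\le k}\max\{\overline K_j-\underline K_{j-1}-\tilde\lambda_j,\ \tilde\lambda_j-\underline K_j+\overline K_{j-1}\},$$
> $$\hat q_P=\min\big\{R+2\omega,\ (\sqrt R+2\omega/\sqrt{\hat\gamma})^2\big\}.$$
> The second entry of the minimum is omitted if $\hat\gamma\le0$.

**Remarks.** The algorithm involves no unknown constants. For $k=1$ and $\alpha=0.05$, it uses $B=11$.

## 3 Computational Considerations

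**Pass efficiency.** The $B+1$ sketches are rescaled blocks of a single row sample, so certification needs no further access to $A$. The work consists of one partial SVD of a $t\times d$ matrix per block, and the blocks can be processed in parallel.

**Extrapolation.** Theorem 2(a) predicts future errors from $\Delta=q_\Sigma(t_0;0.1)+\omega(t_0)$. If Algorithm 1 is run at $t=t_0$, then the observable quantity
$$\hat q_\Sigma+\max_{b,\;j\le k}|\lambda_j(\tilde G^{(b)})-\tilde\lambda_j|+\omega(t_0)$$
is at least $\Delta$ with probability at least $1-\alpha-0.9^B$. This follows from Theorem 3(a), because each block has error at least $q_\Sigma(t_0;0.1)$ with probability at least $0.1$.

## 4 Theory

**Theoretical setup.** The letter $C$ denotes an absolute constant, and $C_k$ a constant depending only on $k$. Their values may change between occurrences. For a random scalar, vector or matrix $H$, put $\|H\|_{L^2}=(\mathbb E\|H\|^2)^{1/2}$, where $\|\cdot\|$ is the Euclidean or operator norm. Let $\Lambda(H)=\max\{\lambda_{\max}(H),0\}$.

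The sharpest statements concern sketches with a Poisson number of rows. For an independent unit-rate Poisson process $(N_t)$ and real $t>0$, define
$$G_t^\circ=\frac1t\sum_{i\le N_t}X_iX_i^\top,\qquad E_t^\circ=G_t^\circ-G.$$

**Theorem 1.** *Let $X$ be any random vector in $\mathbb R^d$, $d\ge1$, with $\mathbb E\|X\|^4<\infty$.*

*(a) Let $\eta\in(0,1]$, $t_1\ge(1+\eta)t_0$ and $\kappa=\sqrt{(1+\eta)t_0/t_1}$. For every symmetric matrix $M$ and either sign,*
$$\big\|\Lambda(M\pm E^\circ_{t_1}/\kappa)\big\|_{L^2}\le\frac4\eta\,\big\|\Lambda(M+E^\circ_{t_0})\big\|_{L^2}.$$

*(b) For all integers $t_1\ge t_0\ge1$,*
$$t_1\,\mathbb E\|\tilde G_{t_1}-G\|^2\le C\,t_0\,\mathbb E\|\tilde G_{t_0}-G\|^2.$$

*(c) If $x\ge0$ and $\mathbb P(\lambda_{\max}(E_{t_0})\le x)\ge3/4$, then for all integers $t_1\ge t_0$,*
$$\|E_{t_1}\|_{L^2}\le C\sqrt{t_0/t_1}\,\big(x+\omega(t_0)\big).$$

**Remarks.** In part (c), a one-sided bound at one size gives two-sided bounds at all larger sizes. For example, suppose that $G$ is invertible, that $X^\top G^{-1}X\le t_0$, and that $\tilde G_{t_0}\preceq2G$ with probability $3/4$. Applying (c) to $G^{-1/2}X$ shows that $Ct_0/\varepsilon^2$ rows give a $(1\pm\varepsilon)$ subspace embedding with probability $0.99$.

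The freedom to choose $M$ in part (a) recovers the exact factor in (1.1).

**Corollary 1.** *Let $Z(t)$ be either $\lambda_1(G_t^\circ)-\lambda_1$ or $\|E_t^\circ\|$. In the setting of Theorem 1(a), for every real $u$,*
$$\big\|(|Z(t_1)|/\kappa-u)_+\big\|_{L^2}\le\frac6\eta\,\big\|(Z(t_0)-u)_+\big\|_{L^2}.\tag{4.1}$$
*In particular, with probability at least $1-\alpha$,*
$$|Z(t_1)|\le\sqrt{\frac{(1+\eta)t_0}{t_1}}\left(\mathbb EZ(t_0)+\frac{6}{\eta}\sqrt{\frac{\operatorname{var}Z(t_0)}{\alpha}}\right).$$

Thus, when the pilot error concentrates around its mean, the extrapolated error is an upper bound up to a factor $1+o(1)$.

The next result treats quantiles for sketches of fixed size.

**Theorem 2.** *For any input, any sketch with i.i.d. rows and any $t_0\ge1$, let $\Delta=q_\Sigma(t_0;0.1)+\omega(t_0)$. Let $\alpha\in(0,1)$.*

*(a) If $t_1\ge C_kt_0/\alpha$, then*
$$\max\{q_\Sigma(t_1;\alpha),\,q_P(t_1;\alpha)\}\le C_k\sqrt{\frac{t_0}{\alpha t_1}}\;\Delta.$$

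*(b) Suppose $\gamma>0$, and put $r=1+\Delta/\gamma$. If $t_1\ge C_kr^2t_0/\alpha$, then*
$$q_P(t_1;\alpha)\le C_k\,\frac{t_0}{\alpha t_1}\left(r^2q_P(t_0;0.1)+\frac{\omega(t_0)^2}{\gamma}\right).$$

**Remarks.** Part (a) allows ties among the singular values. Since $\epsilon_P$ is quadratic in the angles, the factor $t_0/t_1$ in part (b) corresponds to (1.1). We have $r\le2$ once $\Delta\le\gamma$, that is, once the pilot resolves the gap. Restating (b) for the unweighted sine error $\theta_k$ by means of (1.2) costs a factor $\sqrt{\lambda_1/\gamma}$.

To state the optimality of Algorithm 1, define a *certificate of size $t_0$* to be a possibly randomized function of a squared-length sketch with $t_0$ rows. It must return upper bounds on $\epsilon_\Sigma(t_0)$ and $\epsilon_P(t_0)$ that hold jointly with probability at least $0.95$, for every non-zero input with $d$ columns. A certificate may be tailored to one particular input, as long as it stays valid on the others.

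**Theorem 3.** *(a) For every $A$, $t$ and $\alpha$, the bounds $\epsilon_\Sigma(t)\le\hat q_\Sigma$ and $\epsilon_P(t)\le\hat q_P$ of Algorithm 1 hold jointly with probability at least $1-\alpha$.*

*(b) Suppose that on the input $A$, some certificate of size $t_0$ returns bounds no larger than $(x_\Sigma,x_P)$ with probability at least $0.95$. There is a constant $C'$, depending only on $k$ and $\alpha$, such that for each $t\ge C't_0$, with probability at least $1-\alpha$,*
$$\hat q_\Sigma\le C'\sqrt{t_0/t}\;x_\Sigma,$$
*and, provided $x_\Sigma\le\gamma$, also*
$$\hat q_P\le C'\,(t_0/t)\,x_P.$$

So whatever accuracy can be certified for the singular values of $A$ with $t_0$ rows, Algorithm 1 certifies it with $O_{k,\alpha}(t_0)$ rows. The same holds for the singular subspace once the gap is resolved.

The last result concerns the bootstrap. Let $G^*=t_0^{-1}\sum_{i\le N_{t_0}}m_iX_iX_i^\top$, where the $m_i$ are independent Poisson variables with mean $1$. This is the Poisson form of resampling the pilot rows with replacement. Put
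$$\beta^2=\mathbb E\big(\lambda_1(G^*)-\lambda_1(G^\circ_{t_0})\big)^2,$$
with the expectation taken over both the sketch and the resampling.

**Theorem 4.** *For any input, any law of $X$, and all $t_1\ge t_0>0$,*
$$\mathbb E\big(\lambda_1(G_{t_1}^\circ)-\lambda_1\big)^2\le C\,\frac{t_0}{t_1}\,\beta^2.$$
*If $\gamma=\lambda_1-\lambda_2>0$ and $t_1\ge8t_0$, then the leading vectors computed from $G_{t_1}^\circ$ satisfy*
$$\mathbb E\sin^2\angle(\tilde u_1,u_1)\le\mathbb E\sin^2\angle(\tilde v_1,v_1)\le C\,\frac{t_0}{t_1}\Big(\frac\beta\gamma+\frac{\beta^2}{\gamma^2}\Big).$$

**Remarks.** Resampling is known to control variance, by inequalities of Efron–Stein type. Theorem 4 shows that it also controls the bias, which can dominate in high dimensions. All proofs are in Appendix A.

## 5 Examples

**The rank-one structure is needed.** Replace $XX^\top$ by a diagonal matrix with $d=2^m$ independent entries, each uniform on $\{0,2\}$. The average of $t$ copies has error at most $1$. For every $t\le m$, its error equals $1$ with probability at least $1-1/e$. So Theorem 1(b) fails by a factor of order $\log d$ for general positive semidefinite summands.

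**The term $\omega(t_0)$ is needed.** Let $A$ have $n-1$ rows equal to $((n-1)^{-1/2},0)$ and one row $(0,2^{-1/2})$. Take $k=1$ and sample rows uniformly. If $t_0\le n/10$, the last row is missed with probability at least $0.9$, so $q_\Sigma(t_0;0.1)\le1/(n-1)$. At $t_1=n/4$ it is drawn with probability above $0.2$, and then $\tilde\lambda_1\ge2$. Hence $q_\Sigma(t_1;0.1)\ge1$.

**The rule can be conservative.** For $A=I_d$ and a Gaussian sketch with $t\le d$, the error $\epsilon_\Sigma(t)$ is of order $d/t$. So the inequalities cannot be reversed in general.

## 6 Conclusion

Up to a constant and the contribution of a single row, the square-root rule is a safe forecast for every input and every sketch with i.i.d. rows. For squared-length sampling, this leads to a certificate whose cost on each input is within a constant factor of the least possible.

The results have limits. The constants in the extrapolation and optimality bounds are not optimized, although the validity of Algorithm 1 does not depend on them. Theorem 4 is a mean-square statement about the leading triple, and it does not assert coverage for bootstrap quantiles.

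## Appendix A: Proofs

Section A.1 derives the theorems from the lemmas in Sections A.2 and A.3. The logical order is Lemmas 1–3, Theorem 1(a), Lemmas 4–6, Theorem 1(b,c), Lemmas 7–8, and then Theorems 2–4.

### A.1 Proofs of the theorems

#### A.1.1 Notation and standard facts

Matrix entries refer to the basis $v_1,\dots,v_d$. For symmetric $H$, let $H_+$ be its positive part, and put $\Phi(H)=\|H_+\|_F^2$. The $\chi_i$ are independent uniform signs. We use three standard facts.

**Fact 1** (Poincaré inequality and Mecke formula; Last and Penrose, 2017, Theorems 18.7 and 4.1). If $F$ is a square-integrable function of a Poisson sample, and $F_i$ is its value with the $i$th point removed, then $\operatorname{var}F\le\mathbb E\sum_i(F-F_i)^2$.

**Fact 2.** Let the $\xi_i$ be independent and centered, with values in $\{-1,\eta\}$, where $0<\eta\le1$. Then $\mathbb Ef(\xi_1,\dots,\xi_m)\ge\mathbb Ef(\eta\chi_1,\dots,\eta\chi_m)$ for convex $f$. This holds because, in each coordinate, $f$ lies below its chord on $[-1,\eta]$.

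**Fact 3** (Berry–Esseen; Shevtsova, 2010). Let $T$ be a sum of independent centered variables bounded by $L$, with $\operatorname{var}T=s^2>0$. The distribution function of $T/s$ is uniformly within $0.56L/s$ of the standard normal one.

With $\Delta$ as in Theorem 2, define
$$D_j=|G-\lambda_jI|+\Delta I,\qquad \delta(t)=\max_{j\le k}\|D_j^{-1/2}E_tD_j^{-1/2}\|.$$
When $\gamma>0$, also define
$$\Gamma(t)^2=\sum_{a\le k<b}\frac{(E_t)_{ab}^2}{\lambda_a-\lambda_b}.$$
For a rank-$j$ projection $P$, put $e_j(P)=\operatorname{tr}G(P_j-P)$. We say that $\tilde G_t$ is *$(j,h)$-accurate* if, for all such $P$,
$$e_j(\tilde P_j)\le2h\qquad\text{and}\qquad K_j(\tilde G_t)-\operatorname{tr}(P\tilde G_t)\le2h+\tfrac32e_j(P).\tag{A.1}$$

#### A.1.2 Proof of Theorem 1 and Corollary 1

For part (a), let $t=(1+\eta)t_0$ and $\nu=\|\Lambda(M+E_{t_0}^\circ)\|_{L^2}$, and fix $u>\sqrt2\nu$. The first inequality of Lemma 3 and Markov's inequality give
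$$\mathbb P\big(\Lambda(M-uI+E_t^\circ)=0\big)\ge\tfrac12.$$
The second inequality of Lemma 3, applied to $M-uI$, then gives $\mathbb E\Phi(M-uI+E_t^\circ)\le4\nu^2/\eta^2$.

Apply Lemma 2 to the matrix $\sqrt t(M-uI)$ and divide by $t$. This yields
$$\mathbb E\Phi(M-uI\pm E_{t_1}^\circ/\kappa)\le4\nu^2/\eta^2.$$
Since $\Lambda(H)\le u+\Phi(H-uI)^{1/2}$, the left side of (a) is at most $u+2\nu/\eta$. Letting $u\downarrow\sqrt2\nu$ proves (a).

Part (b) follows from Lemma 4, because $\nu_0\le2\|E_{t_0}\|_{L^2}$. Part (c) follows from Lemmas 4 and 6(i).

For the corollary with $Z(t)=\|E_t^\circ\|$, take $M=-uI$. In the other case, take $M=G-(\lambda_1+u)I$. Since $G\preceq\lambda_1I$ and $\kappa\le1$,
$$Z(t_1)/\kappa-u\le\lambda_{\max}(M+E_{t_1}^\circ/\kappa).$$
Testing with $v_1$ gives $-Z(t_1)/\kappa-u\le\lambda_{\max}(M-E_{t_1}^\circ/\kappa)$. In both cases, combining the two signs proves (4.1), as $4\sqrt2\le6$. The last claim is Markov's inequality with $u=\mathbb EZ(t_0)$. ∎

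#### A.1.3 Proof of Theorem 2

By Lemma 7, with probability at least $1-\alpha/2$,
$$\delta(t_1)\le C_k\sqrt{t_0/(\alpha t_1)}.$$
Under the hypothesis of (a), this bound is at most $1/4$. Lemma 8(i) then gives $\epsilon_\Sigma\le\delta\Delta$ and $\epsilon_P\le10k\delta\Delta$, which proves (a).

For (b), Lemma 7 at $t=t_0$ shows that with probability at least $0.8$, both $\delta(t_0)\le C_k$ and $\epsilon_P(t_0)\le q_P(t_0;0.1)$. On this event, Lemma 8(iii) gives $\Gamma(t_0)\le C_kr\sqrt{q_P(t_0;0.1)}$.

Now apply Lemma 6(ii) to the map
$$\mathcal L(H)=\Big(H_{ab}\sqrt{\gamma/(\lambda_a-\lambda_b)}\Big)_{a\le k<b}.$$
Since $\mathbb E\Gamma(t)^2$ is exactly proportional to $1/t$, we obtain
$$\mathbb E\Gamma(t)^2\le C_k\frac{t_0}t\left(r^2q_P(t_0;0.1)+\frac{\omega(t_0)^2}\gamma\right).\tag{A.2}$$
Under the hypothesis of (b), $r\delta(t_1)\le1/8$ with probability at least $1-\alpha/2$. Then $\epsilon_P(t_1)\le8\Gamma(t_1)^2$ by Lemma 8(ii). Markov's inequality and (A.2) complete the proof. ∎

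#### A.1.4 Proof of Theorem 3

**Validity.** Condition on sketch $0$. Let $J$ be one of the $2k+2$ matrices
$$P_j\ (j\le k+1),\qquad -\tilde P_j\ (j\le k),\qquad P_k-\tilde P_k.$$
Then $\operatorname{tr}J(\tilde G^{(b)}-G)$ is a sum of independent centered terms bounded by $L_J$. Here $L_J=\omega$ in the first two cases, and $L_J=2\omega\|J\|$ in the third. By Lemma 5(i), except with probability $(2k+2)(2/3)^B\le\alpha$, every such $J$ satisfies
$$\operatorname{tr}(JG)\le\max_b\operatorname{tr}(J\tilde G^{(b)})+L_J.$$

On this event, $K_j(G)\le\overline K_j$ for $j\le k+1$, and $\underline K_j\le\operatorname{tr}(\tilde P_jG)\le K_j(G)$ for $j\le k$. Hence $\epsilon_\Sigma\le\hat q_\Sigma$ and $\hat\gamma\le\gamma$. Also,
$$\epsilon_P\le R+2\omega\|P_k-\tilde P_k\|.$$
The last norm is at most $1$, and by (1.2) it is at most $\sqrt{\epsilon_P/\hat\gamma}$ when $\hat\gamma>0$. Solving the quadratic inequality gives $\epsilon_P\le\hat q_P$.

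**Lower bounds for the competing certificate.** Write $\omega_0=\omega(t_0)$ and $f=\|A\|_F^2$. With probability at least $0.9$, the competitor's bounds are both correct and no larger than $(x_\Sigma,x_P)$. So $q_\Sigma(t_0;0.1)\le x_\Sigma$ and $q_P(t_0;0.1)\le x_P$.

Let $p=1/(2t_0)$, and let $w$ be a unit vector. Form $A'$ by appending the row $\sqrt{pf}\,w^\top$ to $\sqrt{1-p}\,A$. Its Gram matrix is $G'=(1-p)G+pf\,ww^\top$.

A row sampled from $A'$ is distributed as $X$ with probability $1-p$, and equals $\sqrt f\,w$ otherwise. So the sketches of $A$ and $A'$ are within $t_0p=1/2$ in total variation. Since $0.9+(0.95-0.5)>1$, there is an outcome at which the bounds are at most $(x_\Sigma,x_P)$ and are correct for both inputs. Consequently,
$$|\lambda_1(G')-\lambda_1|\le2x_\Sigma,$$
and some rank-$k$ projection $P$ has excess error at most $x_P$ for both $G$ and $G'$.

If $\lambda_1\le3f/4$, take $w=v_1$. Then $\lambda_1(G')-\lambda_1=p(f-\lambda_1)\ge\omega_0/8$. Otherwise take $w=v_2$, for which
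$$\lambda_1(G')\le\max\{(1-p)\lambda_1,\,5f/8\}\le\lambda_1-\omega_0/8.$$
Thus $\omega_0\le16x_\Sigma$, and so $\Delta\le17x_\Sigma$.

Suppose now that $x_\Sigma\le\gamma$, so that $r\le18$. Take $w=(v_k+v_{k+1})/\sqrt2$. Then $G'/(1-p)=G+\tau ww^\top$, where $\omega_0/2\le\tau\le\omega_0\le16\gamma$. Diagonalizing a $2\times2$ block gives
$$K_k(G+\tau ww^\top)\ge K_k(G)+\frac\tau2+\frac{\sqrt{\gamma^2+\tau^2}-\gamma}2\ge K_k(G)+\frac\tau2+\frac{\tau^2}{36\gamma}.$$
On the other hand, (1.2) gives
$$\operatorname{tr}P(G+\tau ww^\top)\le K_k(G)+\tau/2+\tau\sqrt{x_P/\gamma}.$$
The two left sides differ by at most $x_P/(1-p)\le2x_P$. Hence $y=\sqrt{\gamma x_P}/\tau$ satisfies $2y^2+y\ge1/36$, and therefore $\omega_0^2/\gamma\le Cx_P$.

**Upper bounds for Algorithm 1.** Let $\delta$ and $\Gamma$ be the maxima of $\delta(t)$ and $\Gamma(t)$ over the $B+1$ sketches. By Lemma 7 and (A.2), with probability at least $1-\alpha$ we have $\delta\le C'\sqrt{t_0/t}$ and, when $x_\Sigma\le\gamma$, also $\Gamma^2\le C'(t_0/t)x_P$. We may assume that $t/t_0$ is large enough to make $\delta\le1/144$.

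If all the sketches are $(j,h)$-accurate, then (A.1) gives
$$0\le K_j(\tilde G^{(b)})-\operatorname{tr}(\tilde P_j\tilde G^{(b)})\le5h.\tag{A.3}$$
By Lemma 8(i), this holds for all $j\le k$ with $h=5k\delta\Delta$. The same lemma gives $|\lambda_j(\tilde G^{(b)})-\lambda_j|\le\delta\Delta$. Moreover, $\omega(t)\le(t_0/t)\Delta$. So for $j\le k$, both $\overline K_j$ and $\underline K_j$ are within $C'\sqrt{t_0/t}\,\Delta$ of $K_j(G)$. This proves the bound on $\hat q_\Sigma$.

When $x_\Sigma\le\gamma$, these estimates and the bound on $\tilde\lambda_{k+1}$ in Lemma 8(i) give $\hat\gamma\ge\gamma/2$ for $t\ge C't_0$. Lemma 8(ii) and (A.3) give $R\le20\Gamma^2$. Therefore
$$\hat q_P\le2R+16\,\omega(t)^2/\gamma\le C'(t_0/t)x_P.\qquad∎$$

#### A.1.5 Proof of Theorem 4

Put $\ell(t)=\lambda_1(G_t^\circ)$, $\ell=\ell(t_0)$, $\ell^*=\lambda_1(G^*)$ and $p=1-1/e$. Given the indicator $1\{m_i>0\}$, the conditional mean of $m_i$ is $1\{m_i>0\}/p$.

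**Variance.** Let $y_i=\langle X_i,w\rangle^2/t_0$, where $w$ is a top unit eigenvector of $G_{t_0}^\circ$. Removing the $i$th point lowers $\ell$ by at most $y_i$, so Fact 1 gives $\operatorname{var}\ell\le\mathbb E\sum_iy_i^2$.

Also, $\ell^*-\ell\ge\sum_i(m_i-1)y_i$. Jensen's inequality and Fact 2, with $\eta=1/p-1\ge1/2$, give
$$\beta^2\ge\tfrac14\,\mathbb E\Big(\sum_i\chi_iy_i\Big)_+^2=\tfrac18\,\mathbb E\sum_iy_i^2.$$
Hence $\operatorname{var}\ell\le8\beta^2$.

**Bias.** Let $b=\mathbb E\ell-\lambda_1\ge0$. Given the sample and the indicators, the conditional mean of $G^*$ has the law of $G^\circ_{pt_0}$. By Jensen's inequality,
$$\|(\ell(pt_0)-\lambda_1-b)_+\|_{L^2}\le\|\ell^*-\mathbb E\ell\|_{L^2}\le4\beta.$$
Apply (4.1) with pilot size $pt_0$, $\eta=1/4$ and $u=b$. For all $t_1\ge t_0$ we have $\kappa\le0.9\sqrt{t_0/t_1}$, and so
$$\|\ell(t_1)-\lambda_1\|_{L^2}\le0.9\sqrt{t_0/t_1}\,(b+96\beta).$$
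At $t_1=t_0$ the left side is at least $b$. This forces $b\le864\beta$, and the first claim follows.

**Vectors.** Let $\kappa^2=2t_0/t_1\le1/4$ and $E=E_{t_1}^\circ$, and define
$$z=\gamma^{-1}\max_\pm\Lambda(G-\lambda_1I\pm E/\kappa).$$
Theorem 1(a) and the first claim give $\|z\|_{L^2}\le C\beta/\gamma$. By definition, $\pm E\preceq\kappa(\lambda_1I-G+\gamma zI)$.

Let $e=\lambda_1-\tilde v_1^\top G\tilde v_1$. Choose the sign of $\tilde v_1$ so that $\|\tilde v_1-v_1\|^2\le2\theta_1^2\le2e/\gamma$. The optimality of $\tilde v_1$ and the Cauchy–Schwarz inequality give
$$e\le(\tilde v_1-v_1)^\top E(\tilde v_1+v_1)\le\kappa\sqrt{e(1+2z)}\,\sqrt{e+4\gamma z}.$$
If $\kappa^2z\le1/8$, this implies $\theta_1^2\le e/\gamma\le8\kappa^2z(1+2z)$. Otherwise the same bound on $\theta_1^2$ holds because $\theta_1\le1$. Taking expectations proves the claim for $\tilde v_1$. The claim for $\tilde u_1$ follows from the tangent inequality in Section 1.2. ∎

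### A.2 Intermediate results

**Lemma 1.** *For symmetric $H$ and $x\in\mathbb R^d$, the function $s\mapsto x^\top(H+sxx^\top)_+x$ is convex on $\mathbb R$.*

*Proof.* Let $h_i$ be the eigenvalues of $H$, and let $w_i\ge0$ be the squared coordinates of $x$ in an eigenbasis. The coefficient of $s^2$ in $x^\top(H+sxx^\top)^mx$ is
$$\sum_{a+b+c=m-2}(x^\top H^ax)(x^\top H^bx)(x^\top H^cx)=\sum_{i,j,l}w_iw_jw_l\sum_{a+b+c=m-2}h_i^ah_j^bh_l^c.$$
The inner sum is the second divided difference of $y^m$ at $h_i,h_j,h_l$. So for a polynomial $g$, the second derivative of $x^\top g(H+sxx^\top)x$ at $s=0$ equals
$$2\sum_{i,j,l}w_iw_jw_l\,g[h_i,h_j,h_l].$$
This is non-negative if $g$ is convex on an interval containing the spectrum. The same applies at any $s$, after replacing $H$ by $H+sxx^\top$. Finally, on a compact interval, $y_+$ is a uniform limit of its Bernstein polynomials, which are convex there. ∎

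**Lemma 2.** *For symmetric $M$, for $t_1\ge t>0$, and for either sign,*
$$\mathbb E\Phi(M\pm\sqrt{t_1}E^\circ_{t_1})\le\mathbb E\Phi(M+\sqrt tE_t^\circ).$$

*Proof.* The function $\Phi$ is the squared Frobenius distance to the negative semidefinite cone. Its gradient is $2H_+$, which is $2$-Lipschitz. For $a\ne0$, consider the compensated compound Poisson process
$$Y^a_\tau=a\sum_{i\le N_{\tau/a^2}}X_iX_i^\top-\frac\tau aG.$$
Put $\varphi(s)=X^\top(H+sXX^\top)_+X$. The generator of $Y^a$ satisfies
$$\mathcal A_a\Phi(H)=\frac{\mathbb E\big[\Phi(H+aXX^\top)-\Phi(H)-2aX^\top H_+X\big]}{a^2}=2\,\mathbb E\int_0^1\frac{\varphi(as)-\varphi(0)}a\,ds.$$
This is continuous in $H$ and bounded by $\mathbb E\|X\|^4$. By Lemma 1, it is non-decreasing in $a$ on $\mathbb R\setminus\{0\}$.

Take $a=t^{-1/2}$ and $a'=\pm t_1^{-1/2}\le a$, and let $Y^a,Y^{a'}$ be independent. Put $H_\tau=M+Y^a_\tau+Y^{a'}_{1-\tau}$. Dynkin's formula, applied to each process, gives
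$$\frac d{d\tau}\mathbb E\Phi(H_\tau)=\mathbb E\big[(\mathcal A_a-\mathcal A_{a'})\Phi(H_\tau)\big]\ge0.$$
Comparing $\tau=0$ with $\tau=1$ proves the lemma. ∎

**Lemma 3.** *Let $t=(1+\eta)t_0$ with $\eta\in(0,1]$. For symmetric $M$, put $H=M+E_t^\circ$ and $\nu^2=\mathbb E\Lambda(M+E_{t_0}^\circ)^2$. Then*
$$\mathbb E\Lambda(H)^2\le\nu^2\qquad\text{and}\qquad\mathbb P(\Lambda(H)=0)\;\mathbb E\Phi(H)\le2\nu^2/\eta^2.$$

*Proof.* Keep each of the $N_t$ points independently with probability $1/(1+\eta)$. The kept points form a Poisson sample of mean size $t_0$. Hence
$$M+E_{t_0}^\circ\overset d=H+\frac1t\sum_{i\le N_t}\xi_iX_iX_i^\top,\tag{A.4}$$
with the $\xi_i$ as in Fact 2 and independent of the sample. Jensen's inequality gives the first claim.

Let $\Pi$ be the projection onto the range of $H_+$, and define
$$z_i=\Pi X_i/\sqrt t,\qquad V=\Big\|\sum_i\|z_i\|^2z_iz_i^\top\Big\|.$$
We bound $\mathbb EV$ from both sides.

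First, let $F=\|H_+\|_F$. It is the maximum of $\operatorname{tr}(JH)$ over $J\succeq0$ with $\|J\|_F\le1$. The maximum is attained at $J=H_+/F$, or at $J=0$ if $F=0$. For this $J$ we have $0\le F-F_i\le z_i^\top Jz_i$. Because the summands have rank one,
$$\sum_i(F-F_i)^2\le\sum_i\|z_i\|^2\,z_i^\top J^2z_i\le V\operatorname{tr}J^2\le V.$$
Also, $(\mathbb EF)^2\le\mathbb P(F>0)\,\mathbb EF^2$. Together with Fact 1, this gives
$$\mathbb P(F=0)\,\mathbb EF^2\le\operatorname{var}F\le\mathbb EV.$$

Second, let $T=\sum_i\chi_iz_iz_i^\top$. Compression by $\Pi$ does not increase $\Lambda$, and $\Pi H\Pi\succeq0$. So (A.4) and Fact 2 give $\nu^2\ge\eta^2\,\mathbb E\Lambda(T)^2$. The law of $T$ is symmetric, and hence
$$2\,\mathbb E\Lambda(T)^2\ge\mathbb E\|T\|^2\ge\mathbb E\|\mathbb E_\chi T^2\|=\mathbb EV.$$
Combining the two bounds on $\mathbb EV$ proves the second claim. ∎

The remaining lemmas concern sketches of fixed size. Put
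$$\nu_0=\|\Lambda(E_{t_0})\|_{L^2}+\sup_{\|w\|=1}\|w^\top E_{t_0}w\|_{L^2}.$$

**Lemma 4.** *For integers $t_1\ge t_0$, we have $\|E_{t_1}\|_{L^2}\le C\sqrt{t_0/t_1}\,\nu_0$.*

*Proof.* The case $d=1$ is immediate. Let $T_m=mE_m$, with $T_0=0$. Both $\|T_m\|_{L^2}$ and $\|\Lambda(T_m)\|_{L^2}$ are non-decreasing in $m$ by Jensen's inequality, and subadditive by Minkowski's inequality.

We have $tE_t^\circ=T_{N_t}+(N_t-t)G$, and $\mathbb P(N_t\ge t)\ge1/2$ for integer $t$. It follows that
$$\|\Lambda(E_{t_0}^\circ)\|_{L^2}\le3\nu_0+\frac{\lambda_1}{\sqrt{t_0}},\qquad\|E_{t_1}\|_{L^2}\le\sqrt2\Big(\|E_{t_1}^\circ\|_{L^2}+\frac{\lambda_1}{\sqrt{t_1}}\Big).$$
For $t_1\ge2t_0$, Theorem 1(a) with $M=0$, $\eta=1$ and both signs now gives
$$\|E_{t_1}\|_{L^2}\le C\sqrt{t_0/t_1}\,\big(\nu_0+\lambda_1/\sqrt{t_0}\big).\tag{A.5}$$
By the monotonicity of $\|T_m\|_{L^2}$, this extends to all $t_1\ge t_0$.

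It remains to remove $\lambda_1$. Let $x=\langle X,v_1\rangle$ and $y=\langle X,v_2\rangle$, so that $\mathbb Exy=0$. Each of $x^2$, $y^2$ and, by polarization, $xy$ has variance at most $t_0\nu_0^2$. Hence
$$4t_0\nu_0^2\ge\operatorname{var}x^2+\operatorname{var}y^2+2\,\mathbb Ex^2y^2=\mathbb E(x^2+y^2)^2-\lambda_1^2-\lambda_2^2\ge2\lambda_1\lambda_2.$$
So $\lambda_2/\sqrt{t_0}\le\sqrt2\nu_0$. With $Q=I-P_1$, applying (A.5) to $QX$ gives
$$\|QE_{t_1}Q\|_{L^2}\le C\sqrt{t_0/t_1}\,\nu_0\qquad(t_1\ge t_0).$$

For any symmetric $E$, testing with $(v_1+w)/\sqrt2$ for unit $w\perp v_1$ shows that
$$\|QEv_1\|\le\Lambda(E)+|v_1^\top Ev_1|+\|QEQ\|.$$
Therefore $\|E_{t_0}v_1\|_{L^2}\le C\nu_0$. Finally, $\mathbb E\|E_tv_1\|^2$ is proportional to $1/t$, and $\|E\|\le\|QEQ\|+2\|Ev_1\|$. ∎

**Lemma 5.** *Let $T$ be a sum of independent centered scalars bounded by $L$, with variance $s^2$.*

*(i) We have $\mathbb P(T\ge-L)\ge1/3$.*

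*(ii) If $x\ge0$ and $\mathbb P(T\le x)\ge3/4$, then $s\le2x+3L$.*

*Proof.* Assume $s>0$, and put $y=L/s$. If $y\ge3/4$, Cantelli's inequality gives $\mathbb P(T\ge-L)\ge y^2/(1+y^2)\ge0.36$. If $y\le3/4$, Fact 3 gives the lower bound $\mathbb P(N(0,1)\le y)-0.56y$. This decreases in $y$ and exceeds $0.35$ at $y=3/4$.

For (ii), Fact 3 gives $3/4\le1/2+0.4x/s+0.56L/s$. ∎

**Lemma 6.** *Let $x\ge0$ and $\omega=\omega(t_0)$.*

*(i) If $\mathbb P(\lambda_{\max}(E_{t_0})\le x)\ge3/4$, then $\nu_0\le C(x+\omega)$.*

*(ii) Let $\mathcal L$ be a linear map into a Euclidean space, with $\|\mathcal L(yy^\top)\|\le\|y\|^2$ for all $y$. If $\mathbb P(\|\mathcal L(E_{t_0})\|\le x)\ge3/4$, then $\|\mathcal L(E_{t_0})\|_{L^2}\le C(x+\omega)$.*

*Proof.* The argument is of Hoffmann-Jørgensen type. Put $\zeta_i=\|X_i\|^2/t_0$ and $L=10\omega$, and call the index $i$ *large* if $\zeta_i>L$.

With probability at least $0.99$ no index is large, which implies $t_0\mathbb P(\zeta_1>L)\le1$. The events that exactly one given index is large are disjoint, so
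$$0.99\,t_0\,\mathbb E[\zeta_1^2;\zeta_1>L]\le\omega^2.$$
Let $Y=t_0^{-1}\sum_{i\text{ large}}X_iX_i^\top$. These two bounds and the Cauchy–Schwarz inequality give $\|\operatorname{tr}Y\|_{L^2}\le2\omega$.

Write $E_{t_0}=E'+Y-\mathbb EY$. Then $E'$ is a sum of i.i.d. centered matrices of norm at most $L$. Both $\|Y-\mathbb EY\|_{L^2}$ and $\|\mathcal L(Y-\mathbb EY)\|_{L^2}$ are at most $4\omega$. So it suffices to prove the conclusions for $E'$. Put $x'=x+2\omega$.

(i) Since $Y\succeq0$, we have $\mathbb P(\lambda_{\max}(E')>x')\le1/4$. Lemma 5(ii) gives $\|w^\top E'w\|_{L^2}\le2x'+3L$ for every unit $w$.

Let $E'_m$ be the partial sums of $E'$, and let $\tau$ be the first $m$ with $\lambda_{\max}(E_m')>x'+L$. Apply Lemma 5(i) to the terms after time $\tau$, along a top eigenvector of $E'_\tau$. This gives
$$\tfrac13\,\mathbb P(\tau\le t_0)\le\mathbb P(\lambda_{\max}(E')>x')\le\tfrac14.$$
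Also, $\lambda_{\max}(E'_\tau)\le x'+2L$. Restarting at $\tau$ and using the subadditivity of $\lambda_{\max}$, we obtain
$$\mathbb P\Big(\max_m\lambda_{\max}(E'_m)>j(x'+2L)\Big)\le(3/4)^j\qquad(j\ge1).$$
Hence $\|\Lambda(E')\|_{L^2}\le C(x'+L)$.

(ii) Let $T=\mathcal L(E')$ and $s^2=\mathbb E\|T\|^2$. Since $Y=0$ when no index is large, $\mathbb P(\|T\|>x')\le0.26$. The terms of $T$ have norm at most $2L$, so $\mathbb E\|T\|^4\le3s^4+4L^2s^2$. If $s\ge6L$, the Paley–Zygmund inequality gives
$$\mathbb P(\|T\|>s/4)\ge(15/16)^2\cdot\tfrac9{28}>0.28.$$
Therefore $s\le\max\{6L,4x'\}$. ∎

### A.3 Lemmas for the singular values and subspaces

**Lemma 7.** *For all integers $t\ge t_0$, we have $\|\delta(t)\|_{L^2}\le C_k\sqrt{t_0/t}$.*

*Proof.* With probability at least $0.9$, for all $j\le k$,
$$\operatorname{tr}(P_jE_{t_0})\le K_j(\tilde G_{t_0})-K_j(G)\le k\Delta.$$
Apply Theorem 1(c) to the scalar $\|P_jX\|$ in place of $X$. This gives $\|\operatorname{tr}(P_jE_{t_0})\|_{L^2}\le C_k\Delta$.

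Fix $j\le k$. Every unit vector $w$ orthogonal to $v_1,\dots,v_{j-1}$ satisfies
$$w^\top\tilde G_{t_0}w\le K_j(\tilde G_{t_0})-\operatorname{tr}(P_{j-1}\tilde G_{t_0}).$$
With probability at least $0.8$, the right side is at most $\lambda_j+C_k\Delta$. On this event $\lambda_{\max}(W_jE_{t_0}W_j)\le C_k$, where $W_j=(I-P_{j-1})D_j^{-1/2}$.

We have $\|W_jX\|^2\le\|X\|^2/\Delta$ and $\omega(t_0)\le\Delta$. So Theorem 1(c), applied to $W_jX$, shows that $\delta_j'=\|W_jE_tW_j\|$ satisfies
$$\|\delta_j'\|_{L^2}\le C_k\sqrt{t_0/t}.$$

It remains to treat the first $j-1$ rows and columns. For $a<j$ and $b\ge a$,
$$(D_j)_{aa}(D_j)_{bb}\ge\Delta(\lambda_a-\lambda_b+\Delta)=(D_a)_{aa}(D_a)_{bb}.$$
Hence the entries $(a,b)$ of $D_j^{-1/2}E_tD_j^{-1/2}$ with $b\ge a$ have Euclidean norm at most $\delta_a'$. It follows that $\delta(t)\le2\sum_{a\le k}\delta_a'$. ∎

**Lemma 8.** *Write $\delta=\delta(t)$ and $\Gamma=\Gamma(t)$. The following hold for every realization of the sketch.*

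*(i) If $\delta\le1/4$, then $\epsilon_\Sigma\le\delta\Delta$ and $\tilde\lambda_{k+1}\le\lambda_{k+1}+\delta(\gamma+\Delta)$. Also, $\tilde G_t$ is $(j,5k\delta\Delta)$-accurate for each $j\le k$.*

*(ii) If $\gamma>0$ and $r\delta\le1/8$, then $\tilde G_t$ is $(k,4\Gamma^2)$-accurate.*

*(iii) If $\gamma>0$, then $\Gamma\le2(1+2r\delta)\sqrt{\epsilon_P}$.*

*Proof.* Write $E=E_t$. We begin with two general observations.

First, $(j,h)$-accuracy follows if every rank-$j$ projection $P$ satisfies
$$|\operatorname{tr}E(P-P_j)|\le\tfrac12e_j(P)+h.\tag{A.6}$$
Indeed, (A.6) gives $0\le\operatorname{tr}\tilde G_t(\tilde P_j-P_j)\le h-\frac12e_j(\tilde P_j)$ and $\operatorname{tr}\tilde G_t(P_j-P)\le h+\frac32e_j(P)$. These imply (A.1).

Second, let $\mu\in[\lambda_{j+1},\lambda_j]$ and $s\ge0$ be such that $D=|G-\mu I|+sI$ is invertible. Put
$$\delta_D=\|D^{-1/2}ED^{-1/2}\|,\qquad\Gamma_D^2=\sum_{a\le j<b}\frac{E_{ab}^2}{D_{aa}+D_{bb}}.$$
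With $Q=I-P_j$, the diagonal blocks of $P-P_j$ are $-P_j(I-P)P_j$ and $QPQ$. Moreover, $(P-P_j)^2=P_j(I-P)P_j+QPQ$. Hence
$$\bar e:=\operatorname{tr}D(P-P_j)^2=e_j(P)+s\|P-P_j\|_F^2\le e_j(P)+2js.$$
Use $\pm E\preceq\delta_DD$ on the diagonal blocks, and the Cauchy–Schwarz inequality on the off-diagonal blocks. This gives
$$|\operatorname{tr}E(P-P_j)|\le\delta_D\bar e+2\Gamma_D\sqrt{\bar e}.\tag{A.7}$$

(i) The matrix $\tilde G_t-\lambda_jI$ lies between the two matrices $G-\lambda_jI\pm\delta D_j$. The functions $y\mapsto y\pm\delta|y|$ are increasing, so the $j$th eigenvalues of these two matrices are $\pm\delta\Delta$. For $j=k$, the $(k+1)$th eigenvalue of the upper one is $-\gamma+\delta(\gamma+\Delta)$. This proves the eigenvalue bounds.

Next take $\mu=\lambda_j$ and $s=\Delta$, so that $D=D_j$. For $a\le j$, row $a$ of $D_a^{-1/2}ED_a^{-1/2}$ has norm at most $\delta$. Hence $\Gamma_D^2\le j\Delta\delta^2$. The right side of (A.7) is therefore at most
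$$\delta(2\bar e+j\Delta)\le2\delta\,e_j(P)+5j\delta\Delta,$$
and (A.6) holds with $h=5k\delta\Delta$.

(ii) Take $j=k$, $\mu=(\lambda_k+\lambda_{k+1})/2$ and $s=0$. Then $\Gamma_D=\Gamma$ and $\bar e=e_k(P)$. Since $D\succeq(\gamma/2)I$, we have $D_k\preceq2rD$, and so $\delta_D\le2r\delta$. If $r\delta\le1/8$, the right side of (A.7) is at most $\bar e/2+4\Gamma^2$, which is (A.6).

(iii) Keep the matrix $D$ from (ii). Put $H=\tilde G_t-\mu I$ and $J=P_k-\tilde P_k$. Since $G$ commutes with $P_k$ and $H$ commutes with $\tilde P_k$,
$$EP_k-P_kE=HJ-JH.$$
For $a\le k<b$, the $(b,a)$ entry of the left side is $E_{ab}$. Consequently,
$$\Gamma\le2\|D^{-1/2}HJ\|_F\le2\,\|D^{-1/2}HD^{-1/2}\|\,\|D^{1/2}J\|_F\le2(1+2r\delta)\sqrt{\epsilon_P}.\qquad∎$$
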